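# THE NUMBER OF NEIGHBORS NEEDED FOR FINITE MOMENTS IN MULTIVARIATE LOCAL POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

The bias and variance of local polynomial regression are usually computed conditionally on the design, since the ordinary moments need not exist. We ask how many observations a design-dependent window must hold for them to exist. The fitted polynomial has degree $p\ge1$ in $d$ variables, and $N$ coefficients. We assume that the $k$ nearest neighbors receive weights comparable to the largest, and that the window reaches at most a fixed multiple of the $k$th distance. The design density is bounded, compactly supported and bounded below on a convex body containing the estimation point, which may be a boundary point. Under mild conditions on the responses, we show that for $d\ge2$ the variance is finite if and only if $k\ge N+2$, whatever the degree, while for $d=1$ the condition is $k\ge2N$. More generally, a moment of order $q\le d$ is finite exactly when $k>N+q-1$. For $d\ge2$ and every $q\ge1$, the number of neighbors needed beyond $N$ is $\min\{pq,q^{d/(d-1)}\}$, up to factors depending only on $d$. For quadratic fits and for univariate fits we determine exactly which moments exist.

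*Key words and phrases.* Bandwidth matrix, local polynomial fitting, nearest neighbors, random Vandermonde matrix, unconditional variance.

## 1. Introduction

Local polynomial fitting is a standard method of nonparametric regression with several predictors [Cleveland and Devlin (1988)]. Ruppert and Wand (1994) derived its bias and variance conditionally on the design. They explain why they condition: a fixed window is empty with positive probability, so the estimator has no ordinary moments. They add that the moments may exist when the bandwidth matrix depends on the design. In this paper we find out when they do.

Let $X_1,\dots,X_n$ be independent $\mathbb R^d$-valued predictors with density $f$, and let
$$Y_i=m(X_i)+v^{1/2}(X_i)\varepsilon_i ,$$
where the $\varepsilon_i$ are i.i.d. with mean 0 and variance 1, independent of the predictors. Let $\mathcal P_p$ be the space of polynomials of degree at most $p\ge 1$ on $\mathbb R^d$. Put $N_a=\binom{a+d}{d}$ and $N=N_p=\dim\mathcal P_p$. The estimator of $m(x)$ is
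$$\hat m(x;H)=e_1^T(X_x^TW_xX_x)^{-1}X_x^TW_xY=\sum_{i=1}^nK^*(X_i;x)Y_i. \tag{1.1}$$
Here the $i$th row of $X_x$ lists the $N$ monomials in $X_i-x$, starting with 1, and $W_x$ is diagonal with entries $K\{H^{-1/2}(X_i-x)\}$. The bandwidth matrix will be chosen so that the window holds the $k$ nearest neighbors of $x$.

A useful benchmark is a $k\times N$ design matrix with independent standard normal entries. The variance factor of a least squares coefficient is then $1/\chi^2_{k-N+1}$, so $N+2$ observations are necessary and sufficient for a finite variance. A polynomial design looks much worse. Its rows have only $d$ degrees of freedom, and a polynomial of unit norm can be smaller than $\delta$ on a set of probability of order $\delta^{1/p}$. Indeed, for $d=1$ we find that $2N$ observations are needed. Our main finding is that this penalty disappears as soon as there are two predictors. In dimension $d$, the normal benchmark is exact for all moments of order at most $d$ and for every degree.

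The closest earlier work is that of Seifert and Gasser (1996). They showed that the univariate estimator has infinite unconditional variance with compactly supported weights, and proposed ridging and local enlargement of the bandwidth as remedies. Our question is how far the enlargement must go. We claim no novelty for local linear fits, where the answer is elementary.

Other authors avoid the difficulty by modifying the denominator [Fan (1993)], by truncating the fit [Cohen, Davenport and Leviatan (2013)] or by working on an event of high probability [Tapiro-Moshe, Aizenbud and Sober (2026)]. Mourtada (2022) bounds negative moments of general sample covariance matrices under a small-ball condition. Combined with the inequality of Carbery and Wright (2001), his result gives finite moments here once $k$ exceeds a multiple of $pN$. Deterministic bounds for multivariate Vandermonde matrices, in terms of the geometry of the nodes, are given by Friedland and Yomdin (2026) and Diab and Batenkov (2026). We know of no earlier result that gives a finite variance, for all degrees, with a bounded number of observations beyond $N$.

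Section 2 treats general degree and dimension. Section 3 finds all the finite moments of the local quadratic fit. Section 4 covers kernels that vanish at the edge of the window, and derivative estimation.

The proof rests on one observation. The Jacobian of the logarithms of the interpolation weights, taken with respect to the nodes, is the matrix of the gradient operator on $\mathcal P_p$. Because differentiation is nilpotent, a large weight forces this Jacobian to have a large minor, and large minors can occur only on a small set.

## 2. Unconditional moments

Fix $x$, and let $\rho_j$ be the $j$th smallest of the distances $|X_i-x|$. Throughout, $n\ge k\ge N$ and
$$r=k-N .$$
We use the following assumptions.

**(A1)** The density $f$ is bounded and has bounded support. It is bounded away from 0 on a convex set $\mathcal C$ that contains $x$ and has nonempty interior.

**(A2)** The kernel $K$ is nonnegative and bounded, and $H$ is a positive definite measurable function of $X_1,\dots,X_n$. There is a constant $c_0>0$ such that $K\{H^{-1/2}(X_i-x)\}\ge c_0$ whenever $|X_i-x|\le\rho_k$.

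**(A3)** There is a constant $C_0\ge1$ such that $K\{H^{-1/2}(X_i-x)\}=0$ whenever $|X_i-x|>C_0\rho_k$.

**(A4)** The functions $m$, $v$ and $1/v$ are bounded on $\operatorname{supp}(f)$, and $E|\varepsilon_1|^q<\infty$ for the order $q>0$ under discussion.

The convexity condition in (A1) is the one that Ruppert and Wand (1994) impose at the boundary. It allows interior points, faces and corners alike. Assumptions (A2) and (A3) hold for the uniform or truncated normal kernel on the closed unit ball with $H=\rho_k^2I$. They hold for the spherical Epanechnikov and tricube kernels if the eigenvalues of $H^{1/2}/\rho_k$ lie in a fixed compact subset of $(1,\infty)$. Under (A2), the inverse in (1.1) exists almost surely.

Let $V_x=\sum_iK^*(X_i;x)^2$, which is the conditional variance when $v\equiv1$. Let $\nu_j$ be the number of monomials of degree exactly $j$ in $d-1$ variables. Thus $\nu_0=1$ and $\nu_1=d-1$, and $\nu_j=0$ for $j\ge1$ when $d=1$. Define
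$$\underline\alpha=\min_{1/p\le s\le1}\Big[1+rs+\sum_{j=1}^p\nu_j\{1-(2j-1)s\}_+\Big], \tag{2.1}$$
$$\overline\alpha=\min\Big\{r+1,\ \frac{k-d}{p},\ d\psi\Big\},\qquad\text{where }\ \psi=\min_{a=1,\dots,p}\frac{r+N_{a-1}}{a}. \tag{2.2}$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

**THEOREM 2.1.** *Under (A1) and (A2),*
$$\Pr(V_x>t^2)\le Ct^{-\underline\alpha}(\log t)^N,\qquad t\ge2, \tag{2.3}$$
*where $C$ does not depend on $n$. If (A3) also holds, then for each $n$ there is a $c>0$ such that*
$$\Pr(V_x>t^2)\ge ct^{-\overline\alpha},\qquad t\ge2. \tag{2.4}$$
*Under (A1)–(A4), $E|\hat m(x;H)|^q$ is finite if $q<\underline\alpha$ and infinite if $q\ge\overline\alpha$.*

The two exponents always agree to within a factor $2d$, and they decide the low moments exactly.

**THEOREM 2.2.** *Assume (A1)–(A4).*

*(i) If $0<q\le d$, then $E|\hat m(x;H)|^q<\infty$ if and only if $k>N+q-1$. In particular, the mean exists if and only if $k\ge N+1$, and for $d\ge2$ the variance is finite if and only if $k\ge N+2$.*

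*(ii) If $d=1$, then $E|\hat m(x;H)|^q<\infty$ if and only if $q<(k-1)/p$. In particular, the variance is finite if and only if $k\ge2N$.*

*(iii) In all cases $\psi/2\le\underline\alpha\le\overline\alpha\le d\psi$. For $d\ge2$ there are positive constants $c_d$ and $C_d$, depending only on $d$, such that for $q\ge1$ the $q$th absolute moment is*
$$\text{finite if }\ r\ge C_d\min\{pq,\,q^{d/(d-1)}\},\qquad\text{infinite if }\ r<c_d\min\{pq,\,q^{d/(d-1)}\}.$$

**REMARK 1.** The three terms of $\overline\alpha$ correspond to three ways in which a design can be bad. The neighbors may lie near a hypersurface of degree $p$, they may lie near a hyperplane, or some of them may form a tight cluster. The third term cannot be dropped. For $d=2$, $p=20$ and $r=10$, the first two terms are 11 and 11.95, while $a=4$ gives $d\psi\le10$. Clusters are the source of the exponent $d/(d-1)$ in part (iii).

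**REMARK 2.** For $d\ge2$, $p\ge3$ and $r\ge d$, we do not determine the exact order at which the moments cease to exist. We show that it exceeds $d$ and lies between $\psi/2$ and $d\psi$.

**PROOF OF THEOREM 2.1.** Let $B$ be the closed unit ball of $\mathbb R^d$ and let vol denote Lebesgue measure. For $u=(u_1,\dots,u_k)$ put
$$\Lambda(u)=\sup_{P\in\mathcal P_p,\ P\neq0}\frac{|P(0)|}{\max_i|P(u_i)|}.$$
This is unchanged when all the points are multiplied by the same positive number, and it cannot decrease when a point is deleted. Since $W_x^2\le\|K\|_\infty W_x$,
$$V_x\le\|K\|_\infty\,e_1^T(X_x^TW_xX_x)^{-1}e_1=\|K\|_\infty\sup_{P\ne0}\frac{P(0)^2}{\sum_i(W_x)_{ii}P(X_i-x)^2}. \tag{2.5}$$

If $n=k$, define $\rho_{k+1}$ to be the largest distance from $x$ to $\operatorname{supp}(f)$. Let $U_1,\dots,U_k$ be the vectors $(X_i-x)/\rho_{k+1}$ for the $k$ nearest neighbors, in random order. Given $\rho_{k+1}=\rho$, they are i.i.d. on $B$ with density at most
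$$\|f\|_\infty\,\rho^d/\Pr(|X_1-x|\le\rho).$$
This is bounded uniformly in $\rho$ and $n$, because $\rho$ is bounded and $\mathcal C$ contains its own contractions toward $x$. By (2.5) and (A2), $V_x\le C\Lambda(U_1,\dots,U_k)^2$. Hence (2.3) will follow from
$$\operatorname{vol}\{u\in B^k:\Lambda(u)>t\}\le Ct^{-\underline\alpha}(\log t)^N. \tag{2.6}$$

To prove (2.6), consider first exactly $N$ points $u_1,\dots,u_N\in B$. Form the matrix whose $N+1$ rows list the monomials at $u_0=0,u_1,\dots,u_N$, and let $\Delta_i$ be the minor omitting $u_i$. Point evaluations span the dual of $\mathcal P_p$, so no $\Delta_i$ is the zero polynomial. We discard the null set on which one of them vanishes.

Let $\ell_1,\dots,\ell_N\in\mathcal P_p$ be the Lagrange polynomials, so that $\ell_i(u_j)=\delta_{ij}$. Put
$$w_i=\ell_i(0)=\pm\Delta_i/\Delta_0,\qquad F=(\log|w_1|,\dots,\log|w_N|).$$
Let $J$ be the $N\times dN$ Jacobian matrix of $F$ with respect to $(u_1,\dots,u_N)$, with operator norm $\|J\|$. Define
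$$T=\max_i|w_i|,\qquad M=1+\|J\|,\qquad A=\det(I+JJ^T)^{1/2}.$$

Lemma 2.1 below shows that the left side of (2.6) is at most $C\int_{\{T>t/N\}}M^{-r}$. We may assume that $t>N$, so that $T>1$ on this set. Define $s$ by $3M=T^s$. Lemma 2.3 gives $s\ge1/p$. Apply that lemma with $b$ equal to the number of $j\in\{1,\dots,p\}$ for which $(2j-1)s\le1$. It shows that $AM^r$ is at least a constant times $T$ raised to the expression in brackets in (2.1). That expression is nondecreasing for $s\ge1$, so
$$AM^r\ge cT^{\underline\alpha}.$$
By Lemma 2.2, for every $L\ge1$,
$$\int_{\{T>t/N\}}M^{-r}\le Ct^{-\underline\alpha}L^N+\operatorname{vol}\{\max_i|F_i|>L\}. \tag{2.7}$$

The $\Delta_i$ are bounded on $B^N$, so on the last set one of them is at most $Ce^{-L}$ in absolute value. For a fixed nonzero polynomial $D$, the part of a bounded set on which $|D|\le\delta$ has volume at most $C\delta^c$ [see, e.g., Carbery and Wright (2001)]. The last term of (2.7) is therefore at most $Ce^{-cL}$. Taking $L$ to be a large multiple of $\log t$ proves (2.6).

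For (2.4), choose $\eta>0$ with $\Pr(|X_1-x|>C_0\eta)>0$. By (A1), there is an open ball $O\subset(\mathcal C-x)\cap\eta B$ whose closure omits 0. Suppose that $X_1,\dots,X_k$ lie in $x+O$ and that the other predictors are farther than $C_0\eta$ from $x$. By (A3), only the first $k$ receive weight. Least squares reproduces polynomials, so
$$P(0)=\sum_{i\le k}K^*(X_i;x)P(X_i-x),\qquad P\in\mathcal P_p.$$
Thus $kV_x\ge\Lambda(X_1-x,\dots,X_k-x)^2$, and (2.4) follows from Lemma 2.4.

Finally, for fixed $n$,
$$cV_x^{q/2}\le E\{|\hat m(x;H)|^q\mid X_1,\dots,X_n\}\le CV_x^{q/2}. \tag{2.8}$$
The upper bound follows from the Cauchy–Schwarz inequality and (A4). For the lower bound, condition also on all the errors except the one with the largest $|K^*(X_i;x)|$, and use $\inf_aE|a+\varepsilon_1|^q>0$. Integrating the tails (2.3) and (2.4) completes the proof. □

The first lemma shows that each point beyond the $N$th contributes a factor $1/M$, provided that the points are removed in a suitable order.

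**LEMMA 2.1.** *For $t>0$,*
$$\operatorname{vol}\{u\in B^k:\Lambda(u)>t\}\le C\int_{B^N\cap\{T>t/N\}}M^{-r}.$$

**PROOF.** If $g$ is a nonzero univariate polynomial of degree at most $p$, then $|g'/g|$ is at most $p$ divided by the distance to the nearest complex root. So the real set where $|g'/g|\ge\lambda$ has length at most $2p^2/\lambda$. Applying this along lines parallel to each axis gives
$$\operatorname{vol}\{z\in B:|\nabla D(z)|\ge\lambda|D(z)|\}\le C/\lambda, \tag{2.9}$$
uniformly over nonzero $D\in\mathcal P_p$.

For $S\subset\{1,\dots,k\}$ with $|S|\ge N$, let $D$ range over the $N\times N$ minors of the monomial matrix of the points $0$ and $u_i$, $i\in S$. These minors are nonzero almost everywhere. Put
$$G_j(S)=1+\max_D\frac{|\nabla_{u_j}D|}{|D|},\qquad G(S)=\max_{j\in S}G_j(S).$$
Then $G(S)$ is nondecreasing in $S$. The entries of $J$ are differences of logarithmic derivatives of such minors, so $G(\{1,\dots,N\})\ge cM(u_1,\dots,u_N)$.

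Starting from $S=\{1,\dots,k\}$, repeatedly delete an index $j$ that maximizes $G_j(S)$, until $N$ indices remain. At the cost of a factor $k!$ in the volume, we may suppose that the deleted indices are $k,k-1,\dots,N+1$, in that order. Then
$$G_j(\{1,\dots,j\})\ge cM(u_1,\dots,u_N),\qquad N<j\le k. \tag{2.10}$$
Also, $\Lambda(u)>t$ implies that $t<\Lambda(u_1,\dots,u_N)=\sum_i|w_i|\le NT$.

For almost every choice of $u_1,\dots,u_{j-1}$, each minor entering $G_j(\{1,\dots,j\})$ is a nonzero element of $\mathcal P_p$ as a function of $u_j$. By (2.9), the $j$th condition in (2.10) confines $u_j$ to a set of volume at most $C/M$. Now integrate over $u_k,\dots,u_{N+1}$ in turn. □

The next lemma bounds the area of the graph of $F$ by counting preimages. This is a familiar device in real algebraic geometry; see Yomdin and Comte (2004).

**LEMMA 2.2.** *For $L\ge1$, the integral of $A$ over $B^N\cap\{\max_i|F_i|\le L\}$ is at most $CL^N$.*

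**PROOF.** By the Cauchy–Binet formula, $A$ is at most 1 plus the sum of the absolute values of all square minors of $J$. A $j\times j$ minor is the Jacobian determinant of $j$ components of $F$ with respect to $j$ scalar coordinates. Hold the other coordinates fixed. By the change of variables formula, the integral of the absolute value of this minor is at most the integral, over $y\in[-L,L]^j$, of the number of preimages of $y$ at which the minor is nonzero.

Each such preimage solves the $j$ polynomial equations $\Delta_i^2-e^{2y_i}\Delta_0^2=0$, which have degree at most $2pN$. It is a nonsingular solution, because the gradients of the left sides there are $2\Delta_i^2\nabla F_i$. By Bézout's theorem there are at most $(2pN)^j$ nonsingular solutions. It remains to integrate over the fixed coordinates, which range over a bounded set. □

The main step is the following deterministic inequality.

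**LEMMA 2.3.** *We have $T\le3M^p$. Moreover, for $b=0,1,\dots,p$,*
$$A\ge c\,T\prod_{j=1}^b\Big(\frac{T}{M^{2j-1}}\Big)^{\nu_j}, \tag{2.11}$$
*where $c$ depends only on $d$ and $p$.*

**PROOF.** Give $\mathcal P_p$ the two Euclidean norms
$$\|Q\|^2=\sum_{j=1}^Nw_j^2Q(u_j)^2,\qquad\|Q\|_1^2=\|Q\|^2+\sum_{j=1}^Nw_j^2|\nabla Q(u_j)|^2.$$
The polynomials $P_i=\ell_i/w_i$ form an orthonormal basis for the first norm. Differentiate the identity $\sum_jw_jQ(u_j)=Q(0)$ with respect to $u_j$, holding $Q$ fixed, and then take $Q=\ell_i$. This gives $\nabla_{u_j}w_i=-w_j\nabla\ell_i(u_j)$, that is,
$$\nabla_{u_j}F_i=-w_j\nabla P_i(u_j). \tag{2.12}$$
It follows that $I+JJ^T$ is the Gram matrix of the $P_i$ in the second norm. It also follows that $\|\partial Q\|\le M\|Q\|$ for the derivative $\partial$ in any unit direction.

Suppose that $T=|w_1|$. Then
$$|Q(u_1)|\le\|Q\|/T,\qquad Q\in\mathcal P_p. \tag{2.13}$$
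Let $P=P_1$, so that $\|P\|=1$ and $P(0)=1$. Choose orthonormal coordinates $(z,y)\in\mathbb R^{d-1}\times\mathbb R$ centered at $u_1$, with the $y$-axis passing through the point 0. Put $a_i=\partial_y^iP(u_1)$. Since $|u_1|\le1$, Taylor's formula gives $1\le\sum_i|a_i|/i!$. Hence $|a_l|\ge1/3$ for some $l\le p$. By (2.13), $|a_l|\le M^l/T$, so
$$T\le3M^l.$$
This proves the first assertion. It also shows that the ratios $T/M^{2j-1}$ with $j>l$ are at most 3. It therefore suffices to prove (2.11) for $b\le l$.

For $0\le\tau\le1$ let
$$R=(I-\tau\partial_y)^{-1}=\sum_{i=0}^p\tau^i\partial_y^i,$$
regarded as a map from $(\mathcal P_p,\|\cdot\|)$ to $(\mathcal P_p,\|\cdot\|_1)$. Since $\partial_y$ is nilpotent, $\det R=1$, so the product of the singular values of this map is $A$. Every singular value is at least $2^{-1/2}$, because
$$\|Q\|=\|(I-\tau\partial_y)RQ\|\le2^{1/2}\|RQ\|_1.$$
The product of any subset of the singular values is therefore at most $2^{N/2}A$. By Hadamard's inequality, for equally many polynomials $Q_\beta$ and linear functionals $\lambda_\gamma$,
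$$\big|\det\{\lambda_\gamma(RQ_\beta)\}\big|\le2^{N/2}A\prod_\beta\|Q_\beta\|\prod_\gamma\|\lambda_\gamma\|_1^*, \tag{2.14}$$
where $\|\cdot\|_1^*$ is the dual norm of $\|\cdot\|_1$.

Let $\beta$ and $\gamma$ range over the multi-indices in $d-1$ variables of order at most $b$, and take
$$Q_\beta=z^\beta\partial_y^{|\beta|}P\in\mathcal P_p,\qquad\lambda_\gamma(Q)=\partial_z^\gamma Q(u_1).$$
At every node $|z|\le2$, so $\|Q_\beta\|\le(2M)^{|\beta|}$. By (2.13),
$$\|\lambda_0\|_1^*\le1/T,\qquad\|\lambda_\gamma\|_1^*\le M^{|\gamma|-1}/T\quad(\gamma\ne0).$$
The exponent is $|\gamma|-1$ because $\|\cdot\|_1$ already controls one derivative.

Since $R$ commutes with multiplication by $z^\beta$, the entry $\lambda_\gamma(RQ_\beta)$ vanishes unless $\gamma\ge\beta$ componentwise. The matrix in (2.14) is thus triangular, with determinant
$$\prod_\beta\beta!\,g_{|\beta|}(\tau),\qquad\text{where }\ g_j(\tau)=\sum_{i\ge0}a_{i+j}\tau^i.$$
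For $j\le l$, the polynomial $g_j$ has $a_l$ among its coefficients. By compactness, the maximum over $[0,1]$ of the absolute value of a product of at most $N$ polynomials of degree at most $p$ is at least a constant times the product of their coefficient norms. So for some $\tau$ the determinant is at least $c$ in absolute value. Substituting these bounds in (2.14) gives (2.11). □

**LEMMA 2.4.** *If $O$ is an open ball whose closure omits 0, then $\operatorname{vol}\{u\in O^k:\Lambda(u)>t\}\ge ct^{-\overline\alpha}$ for all large $t$.*

**PROOF.** Any linearly independent family of functionals on $\mathcal P_p$ can be completed to a basis by point evaluations. For the families below, the determinant is a polynomial in the points, so they form a basis at almost every configuration.

(a) Let $1\le a\le p$ and $l=N-N_{a-1}$. The derivatives of order less than $a$ at $u_1\neq0$, together with evaluation at 0, are independent. To see this, test them on the $p$th power of an affine function that vanishes at $u_1$ but not at 0. Complete them by evaluations at $u_2,\dots,u_l$. For $(u_1,\dots,u_l)$ in a suitable small compact box in $O^l$, there is then a polynomial $P$ with bounded coefficients that equals 1 at 0, vanishes to order $a$ at $u_1$, and vanishes at $u_2,\dots,u_l$. If the remaining $r+N_{a-1}$ points are within $ct^{-1/a}$ of $u_1$, then $\Lambda>t$. This gives volume at least $ct^{-d(r+N_{a-1})/a}$.

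(b) Take the polynomial $P$ of part (a) with $a=1$. Evaluation at $u_1,\dots,u_{N-1}$, together with any one first partial derivative at $u_1$, is almost everywhere a basis. We may therefore choose the box so that $\nabla P(u_1)$ is bounded away from 0. The set $\{z\in O:|P(z)|<1/t\}$ then has volume at least $c/t$. Placing the remaining $r+1$ points in it gives volume at least $ct^{-(r+1)}$.

(c) Apply (b) with degree 1 in place of $p$ and $t^{1/p}$ in place of $t$, and raise the resulting affine function to the power $p$. This gives volume at least $ct^{-(k-d)/p}$. □

**PROOF OF THEOREM 2.2.** Keeping only the term $j=1$ of the sum in (2.1) gives
$$\underline\alpha\ge\min_{1/p\le s\le1}\{d+(r+1-d)s\}=\min\Big\{r+1,\ d+\frac{r+1-d}{p}\Big\}. \tag{2.15}$$
Let $q\le d$ and $q<r+1$. If $r+1\le d$, the right side of (2.15) is $r+1$. Otherwise it exceeds $d$. In both cases $q<\underline\alpha$. Since $\overline\alpha\le r+1$, this proves (i). For $d=1$ we have $\underline\alpha=1+r/p=(k-1)/p\ge\overline\alpha$, which proves (ii).

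For (iii), the expression in brackets in (2.1) is at least $h(2s)/2$, where
$$h(s)=rs+\sum_{j=0}^p\nu_j(1-js)_+.$$
This function is piecewise linear with knots at $1/a$, $a=1,\dots,p$, and is nondecreasing for $s\ge1$. Counting monomials gives $\sum_{j<a}\nu_j(a-j)=N_{a-1}$, so $h(1/a)=(r+N_{a-1})/a$. Hence $\underline\alpha\ge\psi/2$. The inequality $\underline\alpha\le\overline\alpha$ follows from (2.3) and (2.4).

The $q$th moment is thus finite if $r>2aq-N_{a-1}$ for every $a\le p$. It is infinite if $r\le aq/d-N_{a-1}$ for some $a\le p$. Now $a^d/d!\le N_{a-1}\le a^d$, so the first condition holds if
$$r\ge2q\min\{p,(2q\,d!)^{1/(d-1)}\}.$$
If $q\ge2d$, take $a=\min\{p,\lfloor\{q/(2d)\}^{1/(d-1)}\rfloor\}$. The second condition then holds whenever $r\le aq/(2d)$. If $1\le q<2d$, a sufficiently small $c_d$ forces $r=0$, and then $\overline\alpha\le1\le q$. □

**REMARK 3 (Noise-free data).** Let $d\ge2$, assume (A1), and use the uniform kernel on exactly $k=N+2$ neighbors. If $m$ has bounded derivatives of order $p+1$ on $\mathbb R^d$, the conditional bias is at most $CV_x^{1/2}\rho_{k+1}^{p+1}$ in absolute value. The proof of (2.3) gives $E(V_x\mid\rho_{k+1})\le C$. By (A1), $\rho_{k+1}^d$ is at most a constant times a Beta$(k+1,n-k)$ variable when $n>k$. Thus, with noise-free responses, the unconditional mean squared error is $O(n^{-2(p+1)/d})$, with no truncation, ridging or logarithmic factor.

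## 3. Quadratic fits

Quadratic fits are used in several of the examples of Cleveland and Devlin (1988), and for them the gap left by Theorem 2.1 can be closed.

**THEOREM 3.1.** *Let $p=2$ and assume (A1)–(A4). For every $d\ge1$ and $k\ge N$, $E|\hat m(x;H)|^q<\infty$ if and only if*
$$q<\min\Big\{k-N+1,\ \frac{k-d}{2}\Big\}.$$

**REMARK 4.** The two terms are equal when $k-N+1=d(d+1)/2$. Up to that point each additional neighbor gives one more moment, as in a normal design. Beyond it, each gives half a moment.

**PROOF OF THEOREM 3.1.** Necessity follows from Theorem 2.1. For sufficiency, the reduction to (2.6) shows that it is enough to bound $\Pr\{\Lambda(U_1,\dots,U_k)>t\}$ for i.i.d. uniform points of $B$.

Identify $P\in\mathcal P_2$ with the quadratic form on $\mathbb R^{d+1}$ whose value at $(1,u)$ is $P(u)$. Let $|P|$ be the Frobenius norm of its matrix, so that $|P|$ is at least the absolute value of the constant term. Let $Z_i=\xi_i(1,U_i)$, where the $\xi_i$ are independent and uniform on $[1,2]$, independent of the $U_i$. The $Z_i$ are i.i.d. with bounded density and bounded support. Write $\mathcal VP=(P(Z_i))_{i\le k}$ and $\delta=4k^{1/2}/t$, and suppose that $t$ is large.

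If $\Lambda>t$, there is a form $P_0$ with $|P_0|=1$ and $|\mathcal VP_0|\le\delta$. The ellipsoid
$$\{P_0+Q:|\mathcal VQ|^2+\delta^2|Q|^2\le\delta^2/4\}$$
has volume $c\delta^N/\Gamma$, where $\Gamma=\det(\mathcal V^T\mathcal V+\delta^2I)^{1/2}$. Each of its elements $P$ satisfies $1/2\le|P|\le2$ and $|\mathcal VP|\le2\delta$. Therefore
$$\Pr(\Lambda>t)\le C\delta^{-N}\int_{1/2\le|P|\le2}E\big[\Gamma\,1\{|\mathcal VP|\le2\delta\}\big]\,dP. \tag{3.1}$$

Fix $P$, and rotate coordinates so that $P=\sum_{j=0}^d\lambda_jz_j^2$ with $|\lambda_0|\ge|\lambda_1|\ge\cdots$. Then $|\lambda_0|\ge c$. Put $\pi_P=\Pr\{|P(Z_1)|\le2\delta\}$. Integrating first over $z_0$ gives
$$E\big[|Z_{10}|\,1\{|P(Z_1)|\le2\delta\}\big]\le C\delta,\qquad\pi_P\le C\delta^{1/2}, \tag{3.2}$$
where $Z_{i0}$ is the zeroth coordinate of $Z_i$.

Within a bounded planar region, the set $\{|y_0^2\pm y_1^2+a|\le2\delta\}$ has area at most $C\delta\log(1/\delta)$, uniformly in $a$. For the plus sign it is an annulus or a disk. For the minus sign, use the coordinates $y_0+y_1$ and $y_0-y_1$. Substituting $y_j=|\lambda_j|^{1/2}z_j$ when $|\lambda_1|\ge\delta$, and using (3.2) otherwise, we obtain
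$$\pi_P\le C\delta\log(1/\delta)\,(|\lambda_1|+\delta)^{-1/2}. \tag{3.3}$$

The form $P$ and the monomials other than $z_0^2$ make up a basis whose determinant is bounded away from 0. By the Cauchy–Binet formula, $\Gamma$ is at most $C$ times the sum of the absolute maximal minors of the matrix of $Q\mapsto(\mathcal VQ,\delta Q)$ in this basis. On the event in (3.1), the column belonging to $P$ has entries $O(\delta)$. The $d$ columns belonging to $z_0z_1,\dots,z_0z_d$ have entries $O(|Z_{i0}|)$ in row $i\le k$ and $O(\delta)$ in the other rows. All remaining entries are bounded. Expanding the minors gives
$$\Gamma\le C\delta\sum_{S\subset\{1,\dots,k\},\ |S|\le d}\delta^{d-|S|}\prod_{i\in S}|Z_{i0}|.$$
By independence, (3.2) and $\pi_P\le1$, the expectation in (3.1) is at most $C\delta^{d+1}\pi_P^{k-d}$.

A form with $|\lambda_1|\le\eta$ is within $C\eta$ of a matrix $\pm bb^T$ with $b\in\mathbb R^{d+1}$ bounded. Such forms are covered by $O(\eta^{-d-1})$ balls of radius $C\eta$, so their volume is $O(\eta^{N-d-1})$. Use (3.3) and sum over dyadic values of $\eta$ between $\delta$ and 2. Then (3.1) becomes
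$$\Pr(\Lambda>t)\le C\{\log(1/\delta)\}^{k}\,\delta^{k-N+1}\max\{1,\delta^{N-d-1-(k-d)/2}\}.$$
The power of $\delta$ here is $\min\{k-N+1,(k-d)/2\}$. The theorem now follows from (2.8). □

## 4. Extensions

### 4.1. Kernels that vanish at the edge of the window

It is common to end the window exactly at a design point and to use a kernel, such as the tricube, that vanishes there. Then (A2) fails, since a neighbor may receive an arbitrarily small weight. For $d\ge2$, a number of extra neighbors that is independent of degree and dimension still suffices. We do not claim that the number below is sharp.

**THEOREM 4.1.** *Let $d\ge2$, $n>k$ and $H=\rho_{k+1}^2I$. Suppose that $K$ is nonnegative and bounded, with $K(u)\ge c(1-|u|)^\kappa$ for $|u|<1$ and some $\kappa>0$. Under (A1) and (A4), $\hat m(x;H)$ has finite variance if $k\ge N+2+\lfloor7\kappa\rfloor$.*

**PROOF.** We first check that $\underline\alpha\ge7/3$ when $r=2$. For $1/3\le s\le1$, the expression in brackets in (2.1) is at least $1+2s+(1-s)\ge7/3$. Values $s<1/3$ occur only if $p>3$, and then the expression is at least $1+2s+(1-s)+(1-3s)\ge7/3$.

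Let $j=\lfloor7\kappa\rfloor+1$ and choose $\theta$ with $\kappa/j<\theta<1/7$. With the $U_i$ as in the proof of Theorem 2.1, call a neighbor *light* if $1-|U_i|<t^{-2\theta/\kappa}$. The probability of $j$ or more light neighbors is $O(t^{-2\theta j/\kappa})$.

If there are fewer, then some $N+2$ neighbors have weights at least $ct^{-2\theta}$. By (2.5), $V_x>t^2$ then implies that $\Lambda>ct^{1-\theta}$ for these neighbors. By (2.6) and a union bound over subsets, this has probability $O\{t^{-7(1-\theta)/3}(\log t)^N\}$. Both $2\theta j/\kappa$ and $7(1-\theta)/3$ exceed 2, so $EV_x<\infty$, and (2.8) applies. □

### 4.2. Derivatives

For a multi-index $\beta$ with $|\beta|\le p$, let $\hat m_\beta(x;H)$ be $\beta!$ times the fitted coefficient of $(X_i-x)^\beta$. This is the usual estimator of $\partial^\beta m(x)$.

**THEOREM 4.2.** *Under (A1)–(A4), the statements about finite and infinite moments in Theorems 2.1, 2.2 and 3.1 hold with $\hat m_\beta(x;H)$ in place of $\hat m(x;H)$.*

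**PROOF.** Define $\Lambda_\beta$ in the same way as $\Lambda$, with $\partial^\beta P(0)$ in place of $P(0)$. The inequalities (2.5) and (2.8) and the reproduction of polynomials carry over with this replacement.

Fix $b_1,\dots,b_N\in B$ at which evaluation gives a basis of the dual of $\mathcal P_p$. Then
$$\Lambda_\beta(u)\le C\max_j\Lambda\{(u_1-b_j)/2,\dots,(u_k-b_j)/2\},$$
so the volume bounds of Sections 2 and 3 hold for $\Lambda_\beta$. Rescaling the neighbors now introduces a factor $\rho_{k+1}^{-|\beta|}$, and our bounds are uniform given $\rho_{k+1}$. In every case where finiteness is asserted, $q<(k-d)/p$, so $q|\beta|<k$. Since $\Pr(\rho_{k+1}<s)=O(s^{d(k+1)})$, the extra factor has a finite $q$th moment.

For the converse, make the same replacement in Lemma 2.4. If $g$ is an affine function all of whose coefficients are nonzero, then $\partial^\beta(g^p)(0)\ne0$. Choosing such a $g$ with $g(u_1)=0$ gives the independence needed in parts (a) and (b). In part (c), the affine function through $u_1,\dots,u_d$ that equals 1 at 0 has all its coefficients nonzero for almost every configuration, by the argument in (b). The box can be chosen so that they are bounded away from 0. The rest of the proof is unchanged. □

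## REFERENCES

CARBERY, A. and WRIGHT, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8** 233–248.

CLEVELAND, W. S. and DEVLIN, S. J. (1988). Locally weighted regression: an approach to regression analysis by local fitting. *J. Amer. Statist. Assoc.* **83** 596–610.

COHEN, A., DAVENPORT, M. A. and LEVIATAN, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13** 819–834.

DIAB, N. and BATENKOV, D. (2026). Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem. arXiv:2610.24670.

FAN, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.* **21** 196–216.

FRIEDLAND, O. and YOMDIN, Y. (2026). Geometry-driven conditioning of multivariate Vandermonde matrices in high-degree regimes. arXiv:2601.13915.

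MOURTADA, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* **50** 2157–2178.

RUPPERT, D. and WAND, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22** 1346–1370.

SEIFERT, B. and GASSER, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. *J. Amer. Statist. Assoc.* **91** 267–275.

TAPIRO-MOSHE, S., AIZENBUD, Y. and SOBER, B. (2026). Moving least squares without quasi-uniformity: a stochastic approach. arXiv:2601.13782.

YOMDIN, Y. and COMTE, G. (2004). *Tame Geometry with Application in Smooth Analysis. Lecture Notes in Math.* **1834**. Springer, Berlin.
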